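# Exploratory Control with Tsallis Entropy when the Control Gain is Latent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exploratory control with a Tsallis entropy reward when both the drift of the state and the gain multiplying the action are latent. Randomized actions then carry information, and filtering no longer separates from control. For every entropy index $q>1/3$, we prove that any optimal continuous-time policy is $q$-Gaussian. Both its location and its scale satisfy an FBSDE, and the scale is never smaller than with a known gain. Existence has a sharp threshold: every model in a class of regular models has an optimal policy if and only if $q\le1$. For all $q>1/3$, the discrete-time values converge to the continuous-time value, and nearly optimal discrete-time policies become $q$-Gaussian. Actions are unbounded, and neither a Markov filter nor a classical solution of an HJB equation is assumed.

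## 1 Introduction

In reinforcement learning an agent randomizes her actions in order to find out what they do. In the continuous-time framework of Wang et al. (2020), an entropy reward pays her for doing so. Donnelly and Jaimungal (2022), henceforth DJ, use the Tsallis entropy of index $q>1/3$ and give the state a latent drift. They prove that the optimal policy is $q$-Gaussian, centered at the standard optimal feedback, with a deterministic scale. In their model the gain, which is the coefficient through which the action moves the state, is known. The agent can subtract her own actions from the state, so what she learns does not depend on what she does.

Here the gain is latent as well, as it is for a trader who does not know her price impact. We show that the $q$-Gaussian form survives, but that its scale now responds to the value of information. The main difficulty is existence. Information and cost both grow linearly in the variance of the policy, so a maximizing sequence may concentrate its exploration at an instant. We prove that the entropy reward rules this out for $1/3<q\le1$, which includes Shannon entropy. For every $q>1$ we give a model with no optimal policy. When the gain is known, we recover the continuous-time conclusion of DJ without their assumption that the value function solves the HJB equation classically.

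Tsallis regularization has since been developed for linear-quadratic regulators (Hashizume et al., 2024), jump-diffusions (Bo et al., 2024) and regime switching (Zhang et al., 2026). These works do not treat a filter driven by the policy. In the entropy-regularized Bayesian portfolio problem of Au (2026), the posterior is again independent of the policy. The effect of actions on information is the dual effect of Feldbaum (1960). In continuous time it is studied by Beneš et al. (1991) and Cohen et al. (2023), with compact action sets and no entropy reward. Limits of sampled policies are studied by Bender and Thuan (2024) and Jia et al. (2025), and discrete approximations under partial information by Pradhan and Yüksel (2023).

Our proofs borrow three ideas. Policies are defined in the wide sense of Fleming and Pardoux (1982). Compactness comes from stretching time, as in singular control (Kushner and Martins, 1991). The key estimate is a stochastic, partially observed version of the reparametrization argument for slowly growing Lagrangians (Clarke, 1993; Cellina and Ferriero, 2003).

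Section 2 sets up the discrete-time model. Section 3 gives the continuous-time model and the main theorem, Section 4 relates the two models, and Section 5 concludes. The longer proofs are collected in the appendix.

## 2 Discrete-Time Model

### 2.1 Standard Control Model

Fix $T,\sigma,\lambda>0$, $q>1/3$ and $X_0\in\mathbb R$. The latent factor $\theta=(A,\gamma)$ is a process with law $\rho$, independent of a Brownian motion $W$. An action process $\nu$ produces the state and reward
$$dX_t=(A_t+\gamma_t\nu_t)\,dt+\sigma\,dW_t,\qquad g(X_T)+\int_0^T\big(f(t,X_t)+D_tX_t\nu_t-K_t\nu_t^2\big)dt. \tag{1}$$
In DJ, $\gamma$ is deterministic and $f(t,x)=-C_tx^2$. We write $y^*=\sup_t|y_t|$, and $c$ denotes a positive constant that may change from line to line. The first assumption is always in force.

**Assumption 1.**

(i) $A$ and $\gamma$ have continuous paths, $\gamma^*\le c$, and $\mathbb E[(A^*)^4]<\infty$.

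(ii) $D$ and $K>0$ are continuous. For some modulus of continuity $\omega$,
$$|g(x)-g(y)|+|f(t,x)-f(t,y)|\le c(1+|x|+|y|)|x-y|,$$
$$|f(t,x)-f(u,x)|\le\omega(|t-u|)(1+x^2).$$

(iii) For almost every path $\gamma$, all $t$, all $y\in C[t,T]$ and all $\nu\in L^2(t,T)$, the path $x_u=y_u+\int_t^u\gamma_r\nu_r\,dr$ satisfies
$$g(x_T)+\int_t^T\big(f(u,x_u)+D_ux_u\nu_u-K_u\nu_u^2\big)du\le c\big(1+(y^*)^2\big)-c^{-1}\int_t^T\nu_u^2\,du.$$

Condition (iii) holds if $D=0$ and $f,g\le c(1+|x|)$. It also holds if $f=-C_tx^2$, $D_t^2<4C_tK_t$ and $g\le c(1+|x|)$. For the rewards in the numerical study of DJ ($f=g=-x^2$, $D=1$, $K=0.1$), it holds whenever $\gamma\ge1/2$ is a bounded random constant.

The second assumption is used only for existence.

**Assumption 2.**

(i) $A=\bar A+U$. The paths of $(\bar A,\gamma)$ are bounded and Lipschitz with deterministic constants, and their law is otherwise arbitrary. The process $U$ is an independent Ornstein–Uhlenbeck process, $dU=-\kappa U\,dt+\eta\,dW^U$, with $\kappa,\eta\ge0$ and a possibly degenerate Gaussian initial value.

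(ii) $D$ and $K$ are Lipschitz and $\omega(h)=ch$. The derivatives $g'$ and $\partial_xf$ exist and are Lipschitz in $x$, uniformly in $t$.

This includes the Ornstein–Uhlenbeck model that DJ solve explicitly.

### 2.2 Control Model with Exploration

Let $\Delta t=T/N$ and $t_n=n\Delta t$. Let $u_0,u_1,\dots$ be independent uniforms, independent of $(\theta,W)$. At time $t_n$ the agent knows $(X_{t_k})_{k\le n}$ and $(u_i)_{i<n}$, and she chooses a density $\pi_n$. Her action $\nu_n$ is the $u_n$-quantile of $\pi_n$, and it is held in (1) until $t_{n+1}$. We require $\mathbb E\sum_n\nu_n^2<\infty$ and set
$$J_N(\pi)=\mathbb E\Big[g(X_T)+\sum_{n=0}^{N-1}\big(f(t_n,X_{t_n})+D_{t_n}X_{t_n}\nu_n-K_{t_n}\nu_n^2+\lambda S_q[\pi_n]\big)\Delta t\Big],\qquad V_N=\sup_\pi J_N(\pi).$$
Here $S_q[\pi]=(1-\int\pi^q)/(q-1)$ for $q\ne1$, and $S_1[\pi]=-\int\pi\log\pi$.

The $q$-Gaussian density with mean zero and variance one is
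$$p_q(z)\propto\Big(1-\frac{q-1}{3q-1}z^2\Big)_+^{1/(q-1)},$$
and $p_1$ is the standard normal density. Let $\mathcal N_q$ be its location-scale family, and put $c_q=\int p_q^q$. The member with variance $v$ has entropy
$$\Phi(v)=\frac{1-c_qv^{(1-q)/2}}{q-1}\quad(q\neq1),\qquad \Phi(v)=\tfrac12\log(2\pi e v)\quad(q=1).$$
Define $\Psi(k)=\max_{v>0}\{\lambda\Phi(v)-kv\}$ for $k>0$. For $k=K_t$ the maximizer is the square of
$$s^0_t=\Big(\frac{\lambda c_q}{2K_t}\Big)^{1/(1+q)}.$$
This is the standard deviation of the continuous-time policy in DJ. The inequality in the next lemma is classical; see Lutwak et al. (2005).

**Lemma 1 (Maximum entropy).** *Let $\pi$ be a density with variance $s^2$, and let $\hat\pi$ be its standardization. Then*
$$\Phi(s^2)-S_q[\pi]=s^{1-q}\big(S_q[p_q]-S_q[\hat\pi]\big)\ge0,$$
*with equality only if $\pi\in\mathcal N_q$. If $S_q[\hat\pi_j]\to S_q[p_q]$, then $\hat\pi_j\to p_q$ in $L^1$.*

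**Proof.** The identity is a change of variables. Write $S_q[\pi]=\int h(\pi)$, where $h(y)=(y-y^q)/(q-1)$ or $h(y)=-y\log y$. For suitable constants $a,b$, the number $p_q(z)$ maximizes the strictly concave function $h(y)-(a+bz^2)y$ over $y\ge0$. The gap between its values at $p_q(z)$ and $\hat\pi(z)$ is nonnegative and integrates to $S_q[p_q]-S_q[\hat\pi]$. If this integral tends to zero, every subsequence has a further subsequence along which $\hat\pi_j\to p_q$ almost everywhere. Scheffé's lemma completes the proof. ∎

## 3 Continuous-Time Model

### 3.1 Control Model with Exploration

Averaging the drift over the policy would discard information. Write a sampled action as $\nu_n=\mu_n+s_n\xi_n$, with $\xi_n$ standardized. The agent can compute $\sum_n\xi_n(X_{t_{n+1}}-X_{t_n})$. This sum has drift close to $\gamma s$, and its noise is uncorrelated with that of $X$. We therefore include a second observation channel, in line with the martingale measure limit of Bender and Thuan (2024). Theorem 5 proves that this gives the correct limiting value.

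A *policy* consists of a filtered probability space $(\Omega,\{\mathcal F_t\},\mathbb Q)$ satisfying the usual conditions, a two-dimensional Brownian motion $B$, and a progressively measurable family of densities $\pi_t$ with mean $\mu_t$ and finite variance $s_t^2$. Put
$$X=X_0+\sigma B^1,\qquad w_t=\mu_t^2+s_t^2,\qquad I_t=\int_0^tw_u\,du.$$
Adjoin $\theta$ independently, and let $\mathcal G_t=\mathcal F_t\vee\sigma(\theta)$, with the usual augmentation. Let $L$ be the stochastic exponential of
$$\sigma^{-1}\int\big[(A+\gamma\mu)\,dB^1+\gamma s\,dB^2\big],$$
with $L_t=0$ when $I_t=\infty$. We require that $\mathbb P=L_T\cdot(\rho\otimes\mathbb Q)$ be a probability measure and that $\mathbb E[I_T]<\infty$, where $\mathbb E$ refers to $\mathbb P$.

Given $\theta$, Novikov's condition applies up to $\tau_n=\inf\{t:I_t\ge n\}\wedge T$. Fatou's lemma and the total mass of $\mathbb P$ then show that its density on $\mathcal G_\tau$ is $L_\tau$, for every stopping time $\tau$. Hence $\theta$ has law $\rho$ under $\mathbb P$, and
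$$dX_t=(A_t+\gamma_t\mu_t)\,dt+\sigma\,dW^1_t,\qquad dB^2_t=\sigma^{-1}\gamma_ts_t\,dt+dW^2_t \tag{2}$$
for a $\mathcal G$-Brownian motion $(W^1,W^2)$. The criterion and value are
$$J(\pi)=\mathbb E\Big[g(X_T)+\int_0^T\big(f(t,X_t)+D_tX_t\mu_t-K_tw_t+\lambda S_q[\pi_t]\big)dt\Big],\qquad V=\sup_\pi J(\pi).$$

### 3.2 Optimal Exploratory Control

**Theorem 2 (Optimal exploratory control with a latent gain).**

(a) *Let $q>1/3$. Then $V$ is finite, and every optimal policy satisfies, $dt\otimes\mathbb P$-almost everywhere,*
$$\pi_t(\nu)=\frac1{s_t}\,p_q\Big(\frac{\nu-\mu_t}{s_t}\Big),\qquad s_t\ge s_t^0.$$
*Along (2), the equation*
$$dH_t=-\big(f(t,X_t)+D_tX_t\mu_t-K_tw_t+\lambda\Phi(s_t^2)\big)dt+Z^1_t\,dW^1_t+Z^2_t\,dW^2_t+dM^\perp_t,\qquad H_T=g(X_T), \tag{3}$$
*has a square-integrable $\mathcal G$-adapted solution, with $M^\perp$ a martingale orthogonal to $(W^1,W^2)$. The location and scale satisfy*
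$$2K_t\mu_t-D_tX_t=\sigma^{-1}\mathbb E[\gamma_tZ^1_t\mid\mathcal F_t],\qquad 2K_ts_t-\lambda c_qs_t^{-q}=\sigma^{-1}\mathbb E[\gamma_tZ^2_t\mid\mathcal F_t]. \tag{4}$$

(b) *If $1/3<q\le1$ and Assumption 2 holds, an optimal policy exists.*

(c) *For every $q>1$ and $\lambda>0$, some model satisfying Assumptions 1 and 2 has no optimal policy.*

**Proof.** The three parts are proved in Appendices B, C and E.

The function $s\mapsto2K_ts-\lambda c_qs^{-q}$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$ that vanishes at $s_t^0$. Thus $\mathbb E[\gamma_tZ^2_t\mid\mathcal F_t]$, which measures the marginal value of information, is nonnegative and determines the excess of $s_t$ over $s_t^0$. Equations (2)–(4) are necessary conditions, and we make no claim of uniqueness.

The threshold has a simple explanation. Spreading a total variance $a$ over a period $\delta$ earns entropy $\delta\,\Phi(a/\delta)$, while the delay costs an amount of order $\delta$. For small $\delta$ the entropy always wins if $\Phi$ is unbounded above, that is, if $q\le1$.

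To compare with DJ, let
$$J^0=\mathbb E\Big[g(X_T)+\int_0^T\big(f(t,X_t)+D_tX_t\mu_t-K_t\mu_t^2\big)dt\Big].$$
Let $V^0$ be the supremum of $J^0$ in the standard problem, which is the setup of Section 3.1 with $s=0$.

**Proposition 3 (Known gain).** *Let $\gamma$ be deterministic and $q>1/3$. Then $V=V^0+\int_0^T\Psi(K_t)\,dt$. A policy is optimal if and only if it is $q$-Gaussian with scale $s^0$ and $J^0=V^0$. Under Assumption 2 such a policy exists.*

**Proof.** This is proved in Appendix D.

Both the formula $s=s^0$ and existence for all $q$ can fail when a single sign is unknown. Take $T=3$, $\sigma=1$, $X_0=0$ and $A=D=0$. Let $\gamma_t\equiv\Theta$, where $\Theta=\pm1$ with equal probabilities. For $b\ge41$ set
$$g(x)=2bx,\qquad f(t,x)=-4b(t-2)_+\,x,\qquad (K_0,K_1,K_2,K_3)=(1,41,b,b), \tag{5}$$
with $K$ linear between the integers. Assumptions 1 and 2 hold.

**Proposition 4 (Unknown sign).** *Fix $q$ and $\lambda$ in model (5). If $1/3<q\le1$, every optimal policy satisfies*
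$$\mathbb E\int_0^3s_t^2\,dt\ge\big(\tfrac13-o(1)\big)\log b\qquad(b\to\infty),$$
*whereas $\int_0^3(s^0_t)^2dt$ stays bounded. If $q>1$, there is no optimal policy for any sufficiently large $b$.*

**Proof.** This is proved in Appendix E.

## 4 Discrete and Continuous Relation

With a latent gain, the next posterior depends on the sampled action, so the quadratic ansatz that DJ use in discrete time is unavailable. The $q$-Gaussian form nevertheless returns as the grid is refined.

**Theorem 5 (Convergence of values and policies).** *For every $q>1/3$, $V_N\to V$. If $V_N-J_N(\pi^N)\to0$, then*
$$\mathbb E\sum_{n=0}^{N-1}\ \inf_{p\in\mathcal N_q}\|\pi^N_n-p\|_{L^1}\,\Delta t\longrightarrow0.$$

**Proof.** This is proved in Appendix F.

The discrete-time agent sees only the state on the grid and her own past draws. So neither the second channel nor the wide-sense formulation of Section 3.1 overstates what she can achieve. The theorem does not require $V$ to be attained.

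## 5 Conclusions

The $q$-Gaussian form of optimal exploration does not rely on the separation of filtering and control. With a latent gain it holds for continuous-time optimizers and asymptotically in discrete time, with a scale that reflects the value of information. For regular models, Gaussian and heavy-tailed exploration always yield an optimizer, while compactly supported exploration may not. Our counterexample has time-dependent rewards, and we do not know whether existence can fail for $q>1$ in a time-homogeneous model.

## Appendix

### A Preliminaries

Dividing $X$ and $\theta$ by $\sigma$ and rescaling the rewards, we take $\sigma=1$.

**Reduction to mean and scale.** Put $v_*=\frac12\min_t(s_t^0)^2$. Let $\bar\Phi$ equal $\Phi$ on $[v_*,\infty)$, and equal the tangent of $\Phi$ at $v_*$ on $[0,v_*]$. Then $\bar\Phi\ge\Phi$ is concave and increasing, and $|\bar\Phi(v)|\le c(1+\sqrt v)$. The function $\lambda\bar\Phi(v)-K_tv$ is strictly increasing on $[0,(s^0_t)^2]$.

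A *control* is defined like a policy, except that only the pair $(\mu,s)$, with $s\ge0$, is specified. Its *value* is $\mathbb E[\Xi_0]$, where
$$\Xi_t=g(X_T)+\int_t^T\big(f(u,X_u)+D_uX_u\mu_u-K_uw_u+\lambda\bar\Phi(s_u^2)\big)du.$$
Let $Y_t=\int_0^tA_u\,du+W^1_t$. The law of $(\theta,Y)$ is the same for all controls. By (2) and Assumption 1,
$$(X^*)^2+|\Xi_t|\le c\big(1+(Y^*)^2+I_T\big), \tag{6}$$
$$\Xi_t\le c\Big(1+X_t^2+\sup_{u\ge t}|Y_u-Y_t|^2\Big)-c^{-1}(I_T-I_t). \tag{7}$$
In particular, values are bounded above, and a lower bound on the value gives an upper bound on $\mathbb E[I_T]$.

**Lemma 6.** *Replacing $s$ by $s\vee s^0$ increases the value of a control, strictly unless $s\ge s^0$ almost everywhere. The supremum of the values of controls is $V$.*

**Proof.** Adjoin an independent Brownian motion $B^3$. Put $s'=s\vee s^0$ and $a=(s'^2-s^2)^{1/2}$, and define $B'^2$ by $s'dB'^2=s\,dB^2+a\,dB^3$. The new likelihood is $L$ times the stochastic exponential of $\int\gamma a\,dB^3$. Since $a$ is bounded, this factor has conditional mean one given all the old variables. Their law is therefore unchanged, and the first claim follows.

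By Lemma 1, $J(\pi)$ is at most the value of the control $(\mu,s)$ associated with $\pi$. Conversely, a control with $s\ge s^0$ has the same value as the corresponding $q$-Gaussian policy. ∎

We use two standard facts about limits.

**(F1)** Suppose that $\mathbb P^j\to\mathbb P$ in total variation, that $\limsup_j\xi^j\le\xi\in L^1(\mathbb P)$ holds $\mathbb P$-almost surely, and that $(\xi^j)^+$ is uniformly integrable under $\mathbb P^j$. Then $\limsup_j\mathbb E^j\xi^j\le\mathbb E\xi$.

This follows by truncation and Fatou's lemma. By Scheffé's lemma, total variation convergence holds when the probability densities converge in measure on the set where the limiting density is positive.

**(F2)** Suppose that $w^j\ge(\mu^j)^2$ and $(\mu^jdt,w^jdt)\to(\mu\,dt,\,w\,dt+\varpi)$ weakly on $[0,T]$, with $\varpi$ singular. Then
$$\limsup_j\int_0^T\bar\Phi\big(w^j-(\mu^j)^2\big)dt\le\int_0^T\bar\Phi(w-\mu^2)\,dt.$$

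Indeed, $\int F(\mu,w)\,dt\le\liminf_j\int F(\mu^j,w^j)\,dt$ for every convex lower semicontinuous $F:\mathbb R^2\to[0,\infty]$ (Ambrosio et al., 2000, Theorem 2.34). Take $F=\varepsilon w-\bar\Phi(w-\mu^2)+c_\varepsilon$ on $\{w\ge\mu^2\}$ and $F=\infty$ elsewhere, and let $\varepsilon\to0$.

**Generalized controls.** These allow instantaneous exploration. A *generalized control* consists of a continuous two-dimensional $\mathbb Q$-martingale $(\Upsilon_r)_{r\ge0}$ starting at zero, and a stopping time $\bar r\le\infty$ after which $\Upsilon$ is constant. We require three properties.

- The bracket $\Gamma$ of $\Upsilon$ is Lipschitz with a deterministic constant.
- The clock $t(r)=\Gamma^{11}_r$ is at most $T$, and $t(\bar r)=T$ when $\bar r<\infty$.
- If $L$ is the stochastic exponential of $\int\theta_{t(r)}\cdot d\Upsilon_r$, then $\mathbb P=L_{\bar r}1_{\{\bar r<\infty\}}\cdot(\rho\otimes\mathbb Q)$ is a probability measure and $\mathbb E\bar r<\infty$.

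The process $L$ is a martingale, and $L_r>0$ is the density of $\mathbb P$ up to time $r$.

On $\{\bar r<\infty\}$ define $X_{t(r)}=X_0+\Upsilon^1_r$. Since $d\Gamma$ is positive semidefinite, the images of $d\Gamma^{12}$ and $d\Gamma^{22}$ under $t(\cdot)$ have the form $\mu\,dt$ and $w\,dt+\varpi$, with $w\ge\mu^2$ and $\varpi$ singular. Define
$$\Xi^\flat=g(X_T)+\int_0^{\bar r}\big(f\,d\Gamma^{11}+DX\,d\Gamma^{12}-K\,d\Gamma^{22}\big),\qquad \Xi_0=\Xi^\flat+\lambda\int_0^T\bar\Phi(w-\mu^2)\,dt,$$
where the integrands in $\Xi^\flat$ are evaluated at $t(r)$. By Girsanov's theorem and a time change, $Y=X-X_0-\int\gamma\mu\,dt$ has the same law as before. Thus $|\Xi_0|\le c(1+(Y^*)^2+\bar r)$.

Every control gives a generalized control with the same value. Put $R=\int(\mu\,dB^1+s\,dB^2)$ and take
$$t(r)=\inf\{t:t+I_t>r\}\wedge T,\qquad \Upsilon_r=(B^1,R)_{t(r)},\qquad\bar r=T+I_T.$$

Conversely, suppose that $d\Gamma^{22}\ll d\Gamma^{11}$ holds $\mathbb Q$-almost surely. Undoing the time change gives $(B^1,R)$ with brackets $dt$, $\mu\,dt$ and $w\,dt$. Put $s=(w-\mu^2)^{1/2}$ and $dB^2=(dR-\mu\,dB^1)/s$. Use fresh Brownian increments where $s=0$, and use these and the zero control after $t(\infty)$. By Lévy's characterization, this is a control with the same value.

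**Lemma 7.** *The value of a generalized control is at most the supremum of the values of bounded controls. That supremum equals $V$.*

**Proof.** On $\{\bar r>n\}$, freeze $\Upsilon^2$ at $r=n$, and continue $\Upsilon^1$ by a fresh Brownian motion until its bracket reaches $T$. The old and new measures agree up to $r=n$. The new reward is bounded in absolute value by $c(1+(Y^*)^2+n)$. Since $n\mathbb P(\bar r>n)\to0$ and the law of $Y$ is fixed, the values converge as $n\to\infty$. We may therefore assume $\bar r\le n$ for some $n$.

With an independent Brownian motion $\tilde B$, put
$$\Upsilon^\varepsilon_r=\big(\sqrt{1-\varepsilon n/T}\;\Upsilon^1_r+\sqrt\varepsilon\,\tilde B_{r\wedge n},\ \Upsilon^2_r\big),\qquad \bar r^\varepsilon=n.$$
Its first bracket reaches $T$ at $r=n$ and has derivative at least $\varepsilon$ until then. Hence it is a bounded control. As $\varepsilon\to0$, the likelihoods converge in probability and $\Xi^\flat$ converges almost surely.

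The entropy integral equals
$$\int_{\{\dot\Gamma^{11}>0\}}\dot\Gamma^{11}\,\bar\Phi\big(\det\dot\Gamma/(\dot\Gamma^{11})^2\big)\,dr.$$
The corresponding integrand for $\Upsilon^\varepsilon$ converges on $\{\dot\Gamma^{11}>0\}$, and it is everywhere at least $\dot\Gamma^{\varepsilon,11}\bar\Phi(0)$. Fatou's lemma gives $\liminf\Xi_0^\varepsilon\ge\Xi_0$. Now apply (F1) to $-\Xi^\varepsilon_0$. The last claim follows from Lemma 6. ∎

**Lemma 8.** *Consider a sequence of controls with $I^j_T<\infty$ $\mathbb Q^j$-almost surely and $\sup_j\mathbb E^jI^j_T<\infty$. A subsequence can be realized on one space, together with a generalized control, so that:*

- *$(\Upsilon^j,\Gamma^j)\to(\Upsilon,\Gamma)$ locally uniformly, almost surely;*
- *$\mathbb P^j\to\mathbb P$ in total variation;*
- *$\mathbb P$-almost surely, $\Xi^{\flat,j}\to\Xi^\flat$ and $(\mu^jdt,w^jdt)\to(\mu\,dt,w\,dt+\varpi)$ weakly.*

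*Moreover, $\limsup_j\mathbb E^j\Xi^j_0\le\mathbb E\Xi_0$.*

**Proof.** We have $\operatorname{tr}\Gamma^j_r=r\wedge\bar r_j$, so the $\mathbb Q^j$-laws of $(\Upsilon^j,\Gamma^j)$ are tight and all moments at fixed times are bounded. Take a Skorokhod representation of a convergent subsequence, and adjoin one independent $\theta$. The limit $\Upsilon$ is a martingale with bracket $\Gamma$ in their joint filtration. Also $\bar r_j\to\bar r:=\operatorname{tr}\Gamma_\infty$ in $[0,\infty]$, and $\operatorname{tr}\Gamma_r=r\wedge\bar r$.

Given $\theta$, the integrands $\theta_{t^j(r)}$ are bounded and equicontinuous in $r$. Riemann sums therefore approximate their stochastic integrals uniformly in $j$, and $L^j_r\to L_r$ in probability. By Fatou's lemma,
$$\mathbb E^{\rho\otimes\mathbb Q}[L_r;\bar r>r]\le\liminf_j\mathbb P^j(\bar r_j>r)\le c/r.$$
Since $L_r$ has mean one, so does $L_{\bar r}1_{\{\bar r<\infty\}}$. This gives total variation convergence, and then $\mathbb E\bar r<\infty$.

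On $\{\bar r<\infty\}$, the convergence of $(\Upsilon^j,\Gamma^j)$ is uniform and the $\Gamma^j$ have uniformly bounded variation. This gives $t(\bar r)=T$ and the third item. The last claim follows from (F2), (7) and (F1). ∎

**Lemma 9.** *Suppose a control is optimal, either among all controls or among those with $w\le\bar w$. Then $\mathbb E[I_T^2]\le c$, where $c$ does not depend on $\bar w$.*

**Proof.** Let $\tau$ be an $\mathcal F$-stopping time. Switching to the zero control after $\tau$, on any event of $\mathcal F_\tau$, cannot increase the value. Together with (7), this gives
$$\mathbb E[I_T-I_\tau\mid\mathcal F_\tau]\le c\,\mathbb E\big[1+X_\tau^2+(A^*)^2\mid\mathcal F_\tau\big].$$
Fix $t_1<t_2\le t_1+h$, and put $a_u=I_{u\wedge t_2\wedge\tau_n}-I_{u\wedge t_1\wedge\tau_n}$. For $u\le t_2\wedge\tau_n$, the Cauchy–Schwarz inequality gives $X_u^2\le c(1+(Y^*)^2+I_{t_1}+ha_T)$. Hence $\mathbb E[a_T-a_\tau\mid\mathcal F_\tau]\le\mathbb E[\xi\mid\mathcal F_\tau]$, where
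$$\xi=c\big(1+(A^*)^2+(Y^*)^2+I_{t_1}+ha_T\big).$$
Taking optional projections,
$$\mathbb E a_T^2=2\,\mathbb E\int_0^T(a_T-a_u)\,da_u\le2\,\mathbb E[\xi a_T].$$
The variable $a_T$ is bounded. For a small $h$ depending only on the model, we obtain $\|a_T\|_2\le c(1+\|I_{t_1}\|_2)$. Let $n\to\infty$ and iterate over finitely many intervals. ∎

### B Proof of Theorem 2(a)

Finiteness follows from (7) and Lemma 6. By Lemmas 1 and 6, an optimal policy is $q$-Gaussian with $s\ge s^0$, and $(\mu,s)$ is an optimal control. By Lemma 9 and (6), $\Xi_0\in L^2(\mathbb P)$. The Kunita–Watanabe decomposition of $\mathbb E[\Xi_0\mid\mathcal G_t]$ gives (3), with $H_t=\mathbb E[\Xi_t\mid\mathcal G_t]$.

Let $a,b$ be bounded and $\mathcal F$-progressive. For small $|\varepsilon|$, the pair $(\mu+\varepsilon a,s+\varepsilon b)$ is a control on the same reference space, with the same $X$. Its density with respect to $\mathbb P$ is the stochastic exponential of $\varepsilon\int\gamma(a\,dW^1+b\,dW^2)$. This density and the reward are both differentiable in $L^2(\mathbb P)$ at $\varepsilon=0$. Since $2s\Phi'(s^2)=c_qs^{-q}$, optimality gives
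$$0=\mathbb E\int_0^T\Big[a\big(\gamma Z^1+DX-2K\mu\big)+b\big(\gamma Z^2-2Ks+\lambda c_qs^{-q}\big)\Big]dt.$$
As $a$ and $b$ are arbitrary, (4) follows. ∎

### C Proof of Theorem 2(b)

The constraint $w\le\bar w$ reads $d\Gamma^{22}\le\bar w\,d\Gamma^{11}$, which passes to the limit in Lemma 8. So there is an optimal control under this constraint. For this control, put
$$\Lambda=1+(A^*)^2+(Y^*)^2+I_T,\qquad G(w)=2\bar\Phi(w/4)-\bar\Phi(w).$$
We claim that, with $c$ independent of $\bar w$,
$$G(w_t)\le\frac{c}{T-t}\,\mathbb E[\Lambda^2\mid\mathcal F_t]\qquad dt\otimes\mathbb P\text{-a.e.} \tag{8}$$
Steps 1–4 prove (8). In them, $c$ and $O(\cdot)$ depend only on the model. The terms $o(\delta)$ and $O_{L^p}(\cdot)$ may also depend on $\bar w$ and $t$.

**Step 1: a slower control.** Fix $t<T$ and $E\in\mathcal F_t$. For small $\delta$, put $\varepsilon=\delta/(T-t-\delta)$, and note that $\delta\le T\varepsilon$. Let $\varphi$ be the piecewise linear bijection of $[0,T]$ with slopes $1$, $2$ and $1-\varepsilon$ on $[0,t]$, $(t,t+\delta]$ and $(t+\delta,T]$, respectively. Then $|\varphi(u)-u|\le\delta$ and $\int|\dot\varphi-1|\,du=2\delta$.

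Put $j_u=1$ for $u\le t+\delta$ and $j_u=\sqrt{1-\varepsilon}$ afterwards. Adjoin independent Brownian motions $B^3,B^4$, and set
$$\beta^{(i)}_u=\int_0^u1_{(t,t+\delta]}\,dB^i,\qquad \beta=(\beta^{(3)})^*+(\beta^{(4)})^*.$$

Keep the old control before $t$ and on $E^c$. On $E$, time-change by $\varphi$ the filtration enlarged by $B^3$. For $u\in(t,t+\delta]$, define
$$\mu'_{\varphi(u)}=\tfrac12\mu_u,\qquad (s'_{\varphi(u)})^2=\tfrac12s_u^2+\tfrac14\mu_u^2,$$
$$dB'^1_{\varphi(u)}=dB^1_u+dB^3_u,\qquad s'_{\varphi(u)}\,dB'^2_{\varphi(u)}=\tfrac12\mu_u(dB^1_u-dB^3_u)+s_u\,dB^2_u.$$
Where $s'=0$, take $dB'^2_{\varphi(u)}=\sqrt2\,dB^2_u$. For $u>t+\delta$, define $(\mu',s')_{\varphi(u)}=(\mu,s)_u$ and $dB'_{\varphi(u)}=j_u\,dB_u$.

Computing brackets shows that $B'$ is a Brownian motion. The new control satisfies $w'\le\bar w$, and on $E$,
$$dR'_{\varphi(u)}=j_u\,dR_u,\qquad X'_{\varphi(u)}=X_u+\beta^{(3)}_u+O(\varepsilon X^*). \tag{9}$$

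**Step 2: the reward.** On $E$ we have $\mu'_\varphi\dot\varphi=j^2\mu$ and $w'_\varphi\dot\varphi=j^2w$. On the slowed interval, $s'^2\ge w/4$ and $s^2\le w$, so the entropy integrand increases by at least $G(w)$ per unit of old time. Change variables by $\varphi$, and expand $f$ and $g$ to first order in $x$. By (6), (9) and Assumption 2(ii),
$$\Xi'_0\ge\Xi_0+\lambda\int_t^{t+\delta}G(w_u)\,du+\zeta-c(\varepsilon\Lambda+\beta^2), \tag{10}$$
where
$$\zeta=g'(X_T)\beta^{(3)}_T+\int_t^T\big(\partial_xf(\varphi(u),X_u)\dot\varphi(u)+D_{\varphi(u)}j_u^2\mu_u\big)\beta^{(3)}_u\,du.$$
The variable $\zeta$ has conditional mean zero given the old variables, and $|\zeta|\le c\Lambda^{1/2}\beta$.

**Step 3: the likelihood.** Include $\bar A$, $U$ and $W^U$ among the old latent variables. To compute the contribution of $E$ to the new value, we may use any copy $\theta'$ of $\theta$ that is independent of the reference space.

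Define a Brownian motion $W'$ by $dW'_{\varphi(u)}=j_u\,dW^U_u+d\beta^{(4)}_u$. Let $U'$ be the Ornstein–Uhlenbeck process it drives from $U_0$. Take $A'=\bar A+U'$ and $\theta'=(A',\gamma)$. Here $B^4$ is treated as a latent variable, known to $\mathcal G_0$.

The difference $e_u=U'_{\varphi(u)}-U_u$ solves
$$de=-\kappa e\,\dot\varphi\,du+\eta\,d\beta^{(4)}-\kappa U(\dot\varphi-1)\,du+\eta(j-1)\,dW^U,\qquad e_0=0.$$
Write $e=e^{(1)}+e^{(2)}$, where $e^{(1)}$ is the response to $\eta\,d\beta^{(4)}$. Then $e^{(1)}$ is linear in $B^4$ and $|e^{(1)}|\le c\beta$. Since $\eta(W^U)^*\le cU^*$, we also have $|e^{(2)}|\le c\varepsilon\Lambda^{1/2}$.

By (9), the ratio $\tilde L$ of the new likelihood to the old equals $\exp(M_T-\frac12\langle M\rangle_T)$ on $E$, where
$$M=\int_t^\cdot(jA'_\varphi-A)\,dW^1+\int_t^\cdot(j\gamma_\varphi-\gamma)(\mu\,dW^1+s\,dW^2)+\int_t^\cdot A'_\varphi\,d\beta^{(3)}.$$
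Let $M^\circ=\int je^{(1)}dW^1+\int A'_\varphi\,d\beta^{(3)}$. Its first term is odd in $B^4$ and its second is odd in $B^3$. Thus $M^\circ_T$ has conditional mean zero given the old variables. Since $\bar A$ and $\gamma$ are Lipschitz,
$$\langle M-M^\circ\rangle_T\le c\varepsilon^2\Lambda,\qquad\langle M\rangle_T\le c(\varepsilon\Lambda+\beta^2). \tag{11}$$

The variables $A^*$, $Y^*$ and $\beta/\sqrt\delta$ have Gaussian tails, and $I_T\le\bar wT$. So for each $p<\infty$ and all small $\delta$, $\tilde L$ is bounded in $L^p$ and $M_T=O_{L^p}(\delta^{1/2})$. The inequality $|e^x-1-x|\le\frac12x^2(1+e^x)$ now gives
$$|\tilde L-1-M_T|\le M_T^2+\langle M\rangle_T+O_{L^p}(\delta^{3/2}). \tag{12}$$
These martingales start at time $t$, and $E\in\mathcal F_t$ is independent of $\beta$. By (11) and the Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities,
$$\mathbb E\Big[1_E\Lambda\big(|M_T-M^\circ_T|+M_T^2+\langle M\rangle_T\big)\Big]\le c\varepsilon\,\mathbb E[1_E\Lambda^2]. \tag{13}$$

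**Step 4: comparison.** Use $|\Xi_0|\le c\Lambda$, the two vanishing conditional means, and $|\zeta M_T|\le c(\beta^2+\Lambda M_T^2)$. Then (12) and (13) yield
$$\big|\mathbb E[1_E(\tilde L-1)\Xi_0]\big|+\big|\mathbb E[1_E\tilde L\zeta]\big|\le c\varepsilon\,\mathbb E[1_E\Lambda^2]+o(\delta).$$
The other terms on the right of (10) are $O_{L^p}(\delta)$, so multiplying them by $\tilde L$ changes their expectation by $o(\delta)$. Optimality says that $\mathbb E[1_E(\tilde L\,\Xi'_0-\Xi_0)]\le0$. Therefore
$$\lambda\,\mathbb E\Big[1_E\int_t^{t+\delta}G(w_u)\,du\Big]\le c\varepsilon\,\mathbb E[1_E\Lambda^2]+o(\delta).$$
Divide by $\delta$ and let $\delta\to0$. For almost every $t$, the averages of the bounded process $G(w)$ converge almost surely to $G(w_t)$. As $E\in\mathcal F_t$ is arbitrary, (8) follows.

**Step 5: removing the constraint.** For large $w$,
$$G(w)=\frac{(2^q-1)c_qw^{(1-q)/2}-1}{1-q}\quad(q<1),\qquad G(w)=\tfrac12\log w+\text{const}\quad(q=1).$$
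Thus $G(w)\to\infty$. This is the only place where $q\le1$ is used.

By Lemma 9 and Doob's inequality, $\mathbb P(\sup_t\mathbb E[\Lambda^2\mid\mathcal F_t]>k)\le c/k$. By (8), there are constants $m_k$, independent of $\bar w$, such that $\mathbb P(\Gamma\in\mathcal C_k)\ge1-c/k$. Here $\mathcal C_k$ is the set of paths satisfying
$$\Gamma^{22}_{r'}-\Gamma^{22}_r\le m_k\big(\Gamma^{11}_{r'}-\Gamma^{11}_r\big)\quad\text{whenever }r<r'\text{ and }\Gamma^{11}_{r'}<T-1/k.$$
This set is closed under locally uniform convergence.

Let $\bar w\to\infty$. The constrained values tend to $V$ by Lemma 7. Lemma 8 gives a generalized control with value at least $V$ and $\mathbb P(\Gamma\in\mathcal C_k)\ge1-c/k$ for all $k$. Hence, $\mathbb P$-almost surely, $\Gamma$ lies in infinitely many $\mathcal C_k$, and so $d\Gamma^{22}\ll d\Gamma^{11}$ on $\{r:t(r)<T\}$. Since $L_r>0$ for every finite $r$, the same holds $\mathbb Q$-almost surely.

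Stop $\Upsilon$ when $t(r)$ first reaches $T$. This only removes the cost $K_T\varpi(\{T\})$. The result is an ordinary control with value at least $V$. By Lemma 6, it yields an optimal $q$-Gaussian policy. ∎

### D Proof of Proposition 3

Let $(\mu,s)$ be a control and $s'$ another scale process, with $\int_0^T(s^2+s'^2)\,dt$ bounded. Since $\gamma$ is deterministic, we may multiply $\mathbb Q$ by the stochastic exponential of $\int\gamma(s-s')\,dB^2$ and put $B'^2=B^2-\int\gamma(s-s')\,dt$. On this reference space, $(\mu,s')$ is a control with the same $\mathbb P$, and hence the same $J^0$.

Switching any control to zero after $\tau_n$ changes $J^0$ by $o(1)$, as in the first paragraph of the proof of Lemma 7. Taking $s'=0$ then shows that $J^0\le V^0$ for all controls.

By Lemma 1, $J(\pi)\le J^0+\int\Psi(K_t)\,dt$, with equality exactly when $\pi$ is $q$-Gaussian with scale $s^0$. Changing the scale from $0$ to $s^0$ shows that $V\ge V^0+\int\Psi(K_t)\,dt$. This proves the first two claims.

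Under Assumption 2, Theorem 2(b) gives an optimal policy for $q=1$. It has $J^0=V^0$ and a bounded scale. Changing that scale to the $s^0$ of the desired $q$ gives an optimal $q$-Gaussian policy. ∎

### E Proof of Proposition 4 and Theorem 2(c)

Constants in this section do not depend on $b$. Put $\chi_t=(t-2)_+^2$. Integration by parts gives $g(X_3)+\int f\,dt=2b\int\chi\,dX$. So a $q$-Gaussian policy has $J=\int_0^3(K\chi^2+\Psi(K))\,dt-\mathcal L$, where
$$\mathcal L=\mathbb E\int_0^3K(\mu-\chi\Theta)^2dt+\mathbb E\int_0^3\big(Ks^2-\lambda\Phi(s^2)+\Psi(K)\big)dt.$$
Both integrands are nonnegative. The likelihood is $\exp(\Theta R_3-I_3/2)$, so $\mathbb E[\Theta\mid\mathcal F_3]=\tanh R_3$.

**An upper bound on the loss.** On $[0,1/40]$, where $K\le2$, use $\mu=0$ and $s^2=80\log b$. Afterwards use $s=s^0$ and $\mu=\chi\operatorname{sign}R_{1/40}$. Given $\Theta$, the variable $R_{1/40}$ is normal with mean $2\Theta\log b$ and variance $2\log b$. Its sign is therefore wrong with probability at most $1/b$. Consequently, an optimal policy must satisfy
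$$\mathcal L\le4\log b+c. \tag{14}$$

**A lower bound on exploration.** Fix an optimal policy. On $[0,2]$ we may replace $(\mu,s)$ by $(0,\sqrt w)$, rotating $B$ so that $R$ is unchanged. This preserves $\mathbb P$, and it strictly reduces $\mathcal L$ unless $\mu=0$ there. Hence $\mu=0$ on $[0,2]$. Moreover, $\mathbb E\int_2^3\mu^2dt\le2+2\mathcal L/b\le c$.

Put $\iota=\mathbb EI_3$. Then $\mathbb E|R_3|\le\iota+\sqrt\iota$. Since $\mu$ is $\mathcal F_3$-measurable and $\int\chi^2dt=1/5$, Jensen's inequality gives
$$\mathcal L\ge\frac b5\,\mathbb E[\cosh^{-2}R_3]\ge\frac b5\,e^{-2\mathbb E|R_3|}\ge\frac b5\,e^{-3\iota-1}.$$
Together with (14), this yields
$$\mathbb E\int_0^3s^2dt\ge\big(\tfrac13-o(1)\big)\log b. \tag{15}$$
As $s^0_t\le s^0_0$, the claim for $q\le1$ follows.

**Nonexistence for $q>1$.** On $[0,1]$ let $\psi(u)=\min(u/\delta,1-u)$ and $\varphi(u)=u-\varepsilon\psi(u)$. For small $|\varepsilon|$, put
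$$dB'_{\varphi(u)}=\sqrt{\dot\varphi(u)}\,dB_u,\qquad s'_{\varphi(u)}=s_u/\sqrt{\dot\varphi(u)},$$
and keep the policy after time $1$. The likelihood is unchanged. The part of $\mathcal L$ that depends on $\varepsilon$ is
$$\mathbb E\int_0^1\Big(-40\varepsilon\psi s^2+\frac{\lambda c_q}{q-1}(1-\varepsilon\dot\psi)^{(q+1)/2}s^{1-q}\Big)du.$$
Its derivative vanishes at $\varepsilon=0$. Since $\dot\psi\ge-1$ and $s\ge s^0_1$ on $[0,1]$,
$$40\,\mathbb E\int_0^1\psi s^2du=-\frac{\lambda c_q(q+1)}{2(q-1)}\,\mathbb E\int_0^1\dot\psi\,s^{1-q}du\le c.$$
Letting $\delta\to0$ gives $\mathbb E\int_0^{1/2}s^2du\le c$.

On $[1/2,3]$ we have $K\ge21$. By the definition and convexity of $\Psi$,
$$Ks^2-\lambda\Phi(s^2)+\Psi(K)\ge20s^2-\Psi(K-20)+\Psi(K)\ge20s^2-\Psi(1)+\Psi(21).$$
Now (15) gives $\mathcal L\ge(\frac{20}3-o(1))\log b$. This contradicts (14) for large $b$. ∎

### F Proof of Theorem 5

A discrete-time policy defines the control $(\mu,s)=(\nu,0)$. Its reference space carries the Brownian motion $X-X_0$ and the uniforms, and Girsanov's theorem applies one step at a time.

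The oscillation of $X$ over a step is at most that of $Y$ plus $c(I_T\Delta t)^{1/2}$. By Assumption 1(ii), the terms of $J_N$ other than the entropy therefore differ from $\mathbb E\Xi^\flat$ by at most $o(1)(1+\mathbb EI_T)$, uniformly over policies.

**Lower bound.** By Lemmas 6 and 7, it suffices to approximate the value of a bounded control with $s\ge\min_ts_t^0$. By (F1), values are continuous under convergence in measure of uniformly bounded controls. We may thus assume that the control is constant on the intervals of a fixed finite partition.

Future increments of $B$ are independent of the past. So each of the finitely many control values can be represented, without changing the joint law, as a function of the past of $B$ and of independent uniforms. We fix a realization of those uniforms that does not lower the value. After another approximation, each control value is a continuous function of finitely many past values of $B$, with the same bounds.

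Let $\xi_n$ be the $u_n$-quantile of $p_q$, extended as a step function, and put $B^{2,N}=\int\xi\,dX$. The discrete-time agent observes $B^{2,N}$ on her grid. She evaluates the functions above on $(X-X_0,B^{2,N})$, rounding times down to the grid, and plays $\nu_n=\mu_n+s_n\xi_n$.

Under the reference measure, $\int_0^t\xi\,du\to0$ and $\int_0^t\xi^2du\to t$ uniformly in probability. The martingale central limit theorem gives $(X-X_0,B^{2,N})\Rightarrow B$. The discrete log-likelihood is
$$\int(A+\gamma\mu)\,dX+\int\gamma s\,dB^{2,N}-\frac12\int(A+\gamma\mu+\gamma s\xi)^2dt.$$
By Riemann sum approximation, it converges in law to $\log L_T$, jointly with the convergence of the reward to $\Xi_0$. The rewards are bounded by $c(1+(Y^*)^2+\sum_n\xi_n^2\Delta t)$, which is uniformly integrable under the controlled measures. A Skorokhod representation and (F1) give convergence of the values. Hence $\liminf V_N\ge V$.

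**Upper bound.** Let $V_N-J_N(\pi^N)\to0$, and drop the superscript on the densities. Put $w_n=\int\nu^2\pi_n$. By (7), the Riemann sum estimate and $S_q[\pi_n]\le c(1+\sqrt{w_n})$, for large $N$,
$$\mathbb E\sum_nw_n\Delta t\le c,\qquad\mathbb E\sum_nS_q[\pi_n]\Delta t\ge-c. \tag{16}$$

We first remove rare large actions. Put $a=N^{1/8}$ and
$$\epsilon_n=\int_{|\nu|>a}\pi_n\le w_n/a^2,\qquad\tilde\pi_n=\pi_n1_{[-a,a]}+\epsilon_n1_{[0,1]}.$$
Then
$$\mathbb E\sum_n\big(S_q[\pi_n]-S_q[\tilde\pi_n]\big)\Delta t\le o(1). \tag{17}$$
There are three cases.

- For $q<1$, Hölder's inequality bounds the summand by $c\int_{|\nu|>a}\pi_n^q\le cw_n^qa^{1-3q}$.
- For $q=1$, split $\pi_n$ into its body and tail, and use concavity of the entropy for $\tilde\pi_n$. The summand is at most $\epsilon_n\Phi(w_n/\epsilon_n)$ plus the binary entropy of $\epsilon_n$. This is at most $c(1+w_n)/a$.
- For $q>1$, we have $\|\tilde\pi_n\|_q\le\|\pi_n\|_q+\epsilon_n$, so the summand is at most $c\epsilon_n(1+\|\pi_n\|_q)^{q-1}$. Apply Hölder's inequality, using $\epsilon_n^q\le\epsilon_n$ and the bound $\mathbb E\sum_n\|\pi_n\|_q^q\Delta t\le c$ from (16).

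Let $\tilde\mu,\tilde w,\tilde v$ be the step functions formed by the mean, second moment and variance of $\tilde\pi_n$. For $k=1,2$, the martingale with increments
$$\Big(\nu_n^k1_{\{|\nu_n|\le a\}}-\int_{-a}^a\nu^k\pi_n\,d\nu\Big)\Delta t$$
has terminal variance at most $Ta^4\Delta t\to0$. By Doob's inequality and (16),
$$\sup_t\Big|\int_0^t(\tilde\mu-\nu)\,du\Big|+\sup_t\Big|\int_0^t\big(\tilde w-\nu^21_{\{|\nu|\le a\}}\big)du\Big|\to0\quad\text{in probability.} \tag{18}$$

Starting from any subsequence, apply Lemma 8 to the controls $(\nu,0)$. Realize the observation-measurable processes $\tilde\mu,\tilde w$ on an extension of the common space. Along a further subsequence, (18) holds $\mathbb P$-almost surely. Then $\tilde\mu\,dt\to\mu\,dt$ weakly, and every weak limit point of $\tilde w\,dt$ is dominated by $w\,dt+\varpi$. By (F2) and the monotonicity of $\bar\Phi$,
$$\limsup_N\Big(\Xi^{\flat,N}+\lambda\int_0^T\bar\Phi(\tilde v)\,dt\Big)\le\Xi_0.$$
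The expression in parentheses is at most $c(1+(Y^*)^2+(\int\tilde w\,dt)^{1/2})$, so its positive part is uniformly integrable. Now (F1), (17) and Lemma 7 give
$$\limsup_N\big(J_N(\pi^N)+\lambda d_N\big)\le V,\qquad d_N=\mathbb E\sum_n\big(\bar\Phi(\tilde v_n)-S_q[\tilde\pi_n]\big)\Delta t\ge0.$$
With the lower bound, this shows that $V_N\to V$ and $d_N\to0$.

**Shape of the policies.** The summand of $d_N$ is the sum of the nonnegative terms $(\bar\Phi-\Phi)(\tilde v_n)$ and $\Phi(\tilde v_n)-S_q[\tilde\pi_n]$. The first is bounded away from zero on $\{\tilde v_n\le v_*/2\}$, so the $dt\otimes\mathbb P^N$-measure of this set tends to zero. By (16), $\tilde v$ is also tight.

Lemma 1 now shows that the standardization of $\tilde\pi_n$ converges to $p_q$ in $L^1$, in $dt\otimes\mathbb P^N$-measure. The $L^1$ distance between densities is at most $2$ and is invariant under affine changes of variable. Since $\|\pi_n-\tilde\pi_n\|_{L^1}\le2\epsilon_n$, the theorem follows. ∎
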